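# Implicit Bellman Unbiasedness: The Exact Condition for Provably Efficient Reinforcement Learning with Statistical Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical functional is Bellman unbiased of order $k$ if it can be estimated without bias from $k$ sampled next states. This property has been proposed as the reason that some functionals can be learned online with general value function approximation. We determine how much of it is necessary, for recursive backups of a scalar functional under Bellman completeness.

For a strictly monotone Lipschitz functional that commutes with shifts and scalings, $O(\sqrt K)$ regret over $K$ episodes is possible if and only if the functional is the root of an unbiased estimating equation of order $k$. We call this *implicit Bellman unbiasedness*. For Lipschitz distortion risk measures, even sublinear regret forces Bellman unbiasedness itself, so each additional next state strictly enlarges the learnable class. For CVaR, the minimax regret is of order $K/(\sqrt k\,\min\{k,\log K\}^{3/2})$ once $K$ exceeds a fixed power of $k$. One algorithm, `SF-OPT`, attains all the upper bounds.

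---

Distributional, risk-sensitive and robust reinforcement learning (RL) replace the expectation in the Bellman update by other statistical functionals. In a small state space this causes little statistical difficulty, because every transition is observed many times. In a large state space, a state may never be visited twice. The agent must then pool a few samples from each of many different distributions, connected only through a function class.

Cho et al. (2025) introduced *Bellman unbiasedness* to describe when such pooling works. If the updated functional is the expectation of a function of $k$ sampled values, then regression errors form a martingale and confidence regions follow. They argue that the property is essential for provable efficiency. Two issues remain.

**Necessity.** The martingale argument shows what least squares needs. It does not constrain other algorithms, which might learn a biased functional such as CVaR equally well.

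**The number of next states.** The definition allows any order $k$. It does not tell us whether a larger $k$ makes more functionals learnable, or how much is lost when $k$ is too small.

Both issues lead to the same question:

*With $k$ next states per visit, which functionals can any algorithm learn efficiently?*

Our contributions are the following.

- We characterize $O(\sqrt K)$ regret by implicit Bellman unbiasedness (Theorem 3.3). The existence of any efficient algorithm forces an unbiased estimating equation to exist.
- We prove that a Lipschitz distortion risk measure is learnable at order $k$ exactly when its distortion is a polynomial of degree at most $k$ (Theorem 3.4). The hierarchy in $k$ is therefore strict, and CVaR lies outside every level.
- We bound the minimax regret of every backup functional from above and below through one modulus (Theorems 5.2 and 5.3), and obtain matching bounds for CVaR (Theorem 5.5).

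## 1. Related Work

**Table 1.** Minimax regret with a fixed number $k$ of next states. The horizon and the complexity of the class are held fixed.

| Functional | Bellman unbiased | Implicitly unbiased | Regret |
|---|---|---|---|
| Mean | order 1 | order 1 | $O(\sqrt K)$ |
| Other expectiles | no | order 1 | $O(\sqrt K)$ |
| Expected minimum of $n$ copies | order $n$ | order $n$ | $O(\sqrt K)$ if $k\ge n$, otherwise $\Theta(K)$ |
| Example 2 (Appendix B) | no | no | $\Theta(K^{3/4})$ if $k\ge2$ |
| CVaR | no | no | $\Theta(K/k^2)$ as $K\to\infty$ |

**Statistical functionals in RL.** Rowland et al. (2019) and Marthe et al. (2023) study which functionals obey exact Bellman equations. Cho et al. (2025) add the requirement of unbiased sampling, which builds on Halmos (1946). Bringas Miranda et al. (2026) give finite-sample guarantees for moment representations.

**Nonlinear backups with function approximation.** We use the recursive formulation of Ruszczyński (2010). Existing guarantees often rely on additional resources: many simulator calls per visit (Lam et al., 2023), a class of transition models (Chen et al., 2024), or a second class for dual variables (Panaganti et al., 2022). Ruszczyński and Zhang (2026) work with mini-batch risk mappings, which are unbiased by construction. Our lower bounds identify when something beyond Bellman completeness is indispensable.

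**Elicitation and functional estimation.** For $k=1$, our condition reduces to convexity of level sets. Among coherent risk measures this leads to expectiles (Ziegel, 2016; Delbaen et al., 2016), and Kou and Peng (2016) treat distortions. Casalaina-Martin et al. (2017) introduced elicitation from several observations. They used intersecting convex hulls of product measures, and algebraic level sets, as obstructions. Both ideas appear below. What we add is the equivalence with regret, the derivation of an estimating equation from a rate, the classification of distortions at every order, and the CVaR rate.

Our modulus follows Donoho and Liu (1991). The pairwise tests are those of Le Cam (1973) and Birgé (1984), in the form of Goldenshluger et al. (2015). The optimistic selection rule is that of Jin et al. (2021). The CVaR analysis uses the parabola construction of Minsky and Papert (1969), one-sided Chebyshev amplification as in Klivans and Servedio (2008), and the moment-matching and sample-splitting methods of Lepski et al. (1999) and Cai and Low (2011).

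## 2. Preliminaries

**Backup functionals.** All distributions have finite support, and $\mathscr P(I)$ denotes those supported in $I$. We write $\psi(Y)$ for $\psi(\mathrm{law}(Y))$.

We call $\psi$ a *backup functional* if $\psi(0)=0$, $\psi(Y+c)=\psi(Y)+c$, and every bounded interval has a constant $\kappa\ge1$ such that
$$0\le\psi(Y')-\psi(Y)\le\kappa\,\mathbb E[Y'-Y]$$
whenever $Y\le Y'$ take values in that interval. Comparison with $\max(Y,Y')$ then gives $|\psi(Y)-\psi(Y')|\le\kappa\,\mathbb E|Y-Y'|$ for any two such variables, ordered or not.

The functional is *strict* if the lower bound $0$ can be replaced by $\kappa^{-1}\mathbb E[Y'-Y]$. It is *scale-equivariant* if $\psi(\lambda Y)=\lambda\psi(Y)$ for $\lambda>0$. The mean, entropic risk and expectiles are strict. Any backup functional becomes strict when mixed with a positive weight on the mean.

**Episodic MDP.** The state and action spaces are finite but arbitrarily large. The horizon is $H\ge2$, and rewards $r_h(x)\in[0,1]$ are deterministic functions of the state-action pair $x=(s,\mathsf a)$. Initial states $s_1^t$ are arbitrary.

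After playing $x$ at step $h$, the agent observes $r_h(x)$ and $k$ independent draws from $\mathbb P_h(\cdot|x)$. The episode continues from the first draw. Ordinary online RL is the case $k=1$.

**Policy and value functions.** In episode $t$, the agent selects a deterministic Markov policy $\pi^t$, possibly at random. With $S'\sim\mathbb P_h(\cdot|x)$ and $V^\pi_{H+1}=0$, define
$$Q_h^\pi(x)=r_h(x)+\psi\big(V^\pi_{h+1}(S')\big),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),$$
$$(\mathcal T_hf)(x)=r_h(x)+\psi\big(\max_{\mathsf a}f(S',\mathsf a)\big).$$
For the mean and entropic risk, which are Bellman closed, $Q_h^\pi$ is $\psi$ of the return distribution. In general it is the nested objective. By monotonicity, $Q^\star_h=\mathcal T_hQ^\star_{h+1}$. The regret is
$$\mathrm{Reg}(K)=\sum_{t=1}^K\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).$$

**Function classes.** The agent knows $\psi$ and finite classes $\mathcal F_h$ of $[0,H-h+1]$-valued functions, with $\mathcal F_{H+1}=\{0\}$.

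The eluder dimension $\dim_E(\mathcal F_h,\epsilon)$ is the length of the longest sequence $x_1,x_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, every index $i$ has $f,g\in\mathcal F_h$ with $\sum_{l<i}(f-g)^2(x_l)\le\epsilon'^2$ and $|f-g|(x_i)>\epsilon'$.

**Assumption 2.1.** For every $h$, we have $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$, $\log|\mathcal F_h|\le L$ and $\dim_E(\mathcal F_h,1/K)\le d$, where $d,L\ge1$.

This is standard Bellman completeness. Cho et al. (2025) assume more, namely closure for every continuation. Our lower bounds concern the standard assumption.

**Minimax regret.** Fix $H,d,L$. Let $\mathfrak R_k(K)$ be the infimum of all $R$ such that, for every choice of classes, some algorithm has $\mathrm{Reg}(K)\le R$ with probability at least $0.9$ in every instance satisfying Assumption 2.1. We say that $\psi$ is

- *learnable at order $k$* if $\mathfrak R_k(K)=o(K)$ for all $H,d,L$;
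- *efficient at order $k$* if $\mathfrak R_k(K)=O(\sqrt K)$ for all $H,d,L$.

## 3. Statistical Functionals under Sampled Bellman Updates

### 3.1 Explicit and Implicit Bellman Unbiasedness

For a function $\phi$ of $k$ variables, write $\phi[P]=\mathbb E_{P^{\otimes k}}\phi$.

**Definition 3.1 (Bellman unbiasedness; Cho et al., 2025).** The functional $\psi$ is *Bellman unbiased of order $k$* if, for every $B$, some bounded $\phi$ satisfies $\phi[P]=\psi(P)$ on $\mathscr P([-B,B])$.

This is their definition for a scalar functional and deterministic continuation values, with a bounded estimator. We weaken it by asking only that $\phi[P]$ cross zero where $\psi(P)$ does.

**Definition 3.2 (Implicit Bellman unbiasedness).** The functional $\psi$ is *implicitly Bellman unbiased of order $k$* if, for every $B$, some bounded $\phi$ satisfies
$$\phi[P]\ge\psi(P)\ \text{ when }\psi(P)\ge0,\qquad \phi[P]\le\psi(P)\ \text{ when }\psi(P)\le0\tag{1}$$
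on $\mathscr P([-B,B])$. The property holds *locally* if (1) is required only for $|\psi(P)|\le\theta$, where $\theta>0$ may depend on $B$.

Under (1), for $P\in\mathscr P([0,B])$, the value $\psi(P)$ is the unique root in $[0,B]$ of
$$c\mapsto\mathbb E\,\phi(Y_1-c,\dots,Y_k-c).$$

**Theorem 3.3.** *Let $\psi$ be a strict backup functional and let $k\ge1$.*

1. *If $\psi$ is scale-equivariant, it is efficient at order $k$ if and only if it is implicitly Bellman unbiased of order $k$.*
2. *In general, it is efficient at order $k$ if and only if it is learnable at order $k$ and locally implicitly Bellman unbiased of order $k$.*

*The "if" directions do not need strictness.*

Unbiasedness is thus necessary for the estimating equation, but not for the estimate. Expectiles show the difference: they are efficient at order 1, yet apart from the mean they are not Bellman unbiased of any order (Appendix B).

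### 3.2 The Hierarchy of Distortion Functionals

Let $g:[0,1]\to[0,1]$ be nondecreasing and Lipschitz, with $g(0)=0$ and $g(1)=1$. For $Y\ge0$ set
$$\psi_g(Y)=\int_0^\infty g(\Pr[Y>t])\,dt,$$
and extend by translation. These backup functionals include all spectral risk measures with bounded spectrum. The lower-tail $\mathrm{CVaR}_\alpha$ has $g(u)=(u-1+\alpha)_+/\alpha$.

**Theorem 3.4.** *For every such $g$ and every $k\ge1$, the following are equivalent:*

1. *$\psi_g$ is learnable at order $k$;*
2. *$\psi_g$ is efficient at order $k$;*
3. *$\psi_g$ is Bellman unbiased of order $k$;*
4. *$g$ is a polynomial of degree at most $k$.*

*If these fail, every algorithm has linear regret, already with $H=2$, two actions and $|\mathcal F_h|\le2$.*

For distortions, the property proposed by Cho et al. is therefore necessary for every algorithm. The distortion $g(u)=u^{k+1}$ has linear regret with $k$ next states and $O(\sqrt K)$ regret with $k+1$.

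### 3.3 Separation of Level Sets

A value function predicts $\psi$ of the next-value distribution and says nothing else about it. That distribution may vary arbitrarily among states with the same prediction, so the agent observes a mixture.

Put $B=H-1$. For $a\in[0,B]$, let
$$\mathcal C_a=\mathrm{conv}\{P^{\otimes k}:P\in\mathscr P([0,B]),\ \psi(P)=a\}.$$

**Definition 3.5 (Separation and modulus).** Let
$$\chi(M,M')=\sum_y\frac{(M(y)-M'(y))^2}{M(y)+M'(y)},\qquad D(a,b)=\inf_{M\in\mathcal C_a,\,M'\in\mathcal C_b}\chi(M,M'),$$
$$\omega(u)=\sup\{|a-b|:D(a,b)\le u\}.$$
Let $\bar\omega^2$ be the least concave majorant of $\omega^2$ on $[0,\infty)$.

We will use three elementary facts. First,
$$\sum_y\big(\sqrt{M(y)}-\sqrt{M'(y)}\big)^2\le\chi(M,M')\le\|M-M'\|_1.\tag{2}$$
Second, by Cauchy–Schwarz, every statistic $T$ satisfies
$$\chi(M,M')\ge\frac{(\mathbb E_{M'}T-\mathbb E_MT)^2}{\mathbb E_MT^2+\mathbb E_{M'}T^2}.\tag{3}$$
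Third, since $\omega$ is nondecreasing and at most $B$,
$$\bar\omega(u)^2\le\omega(v)^2+B^2u/v\qquad\text{for every }v>0.\tag{4}$$

## 4. `SF-OPT`: Statistical Functional Optimism with Pairwise Tests

Without an unbiased target there is nothing to regress on. The algorithm instead tests each prediction against every competing prediction.

**Lemma 4.1 (Pairwise tests).** *For $a,b\in[0,B]$, there are functions $\ell_{a,b}=-\ell_{b,a}$ on $[0,B]^k$ such that*
$$\mathbb E_Me^{\ell_{a,b}}\le e^{-D(a,b)/8}\qquad\text{for every }M\in\mathcal C_a.$$

**Overview.** Fix an episode $t$ and a step $h$. Let $(x_\tau,r_\tau,s'_{\tau,1},\dots,s'_{\tau,k})_{\tau<t}$ be the earlier observations at that step. Write $g_\tau=g(x_\tau)-r_\tau$, and call $g\in\mathcal F_h$ *admissible* if every $g_\tau$ lies in $[0,B]$.

For admissible $g,g'$ and $f\in\mathcal F_{h+1}$, the evidence against $g$ in favor of $g'$ is
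$$\Lambda_h^t(g,g';f)=\sum_{\tau<t}\ell_{g_\tau,g'_\tau}\Big(\max_{\mathsf a}f(s'_{\tau,1},\mathsf a),\dots,\max_{\mathsf a}f(s'_{\tau,k},\mathsf a)\Big).$$
Let $\beta=2L+\log(2H/\delta)$. The confidence region $\mathcal V^t$ contains the sequences $(f_1,\dots,f_H)$ such that, for every $h$, the function $f_h$ is admissible and
$$\Lambda_h^t(f_h,g';f_{h+1})\le\beta\qquad\text{for every admissible }g'.$$
The agent follows the most optimistic member of $\mathcal V^t$. Appendix A gives the pseudocode.

## 5. Theoretical Analysis

In this section, $\psi$ is any backup functional and $\kappa$ is its constant on $[0,B]$.

**Lemma 5.1 (Confidence region).** *With probability at least $1-\delta/2$, for every $t\le K$ we have $Q^\star\in\mathcal V^t$, and every $f\in\mathcal V^t$ satisfies*
$$\sum_{\tau<t}(f_h-\mathcal T_hf_{h+1})^2(x_h^\tau)\le K\,\bar\omega(16\beta/K)^2\qquad\text{for all }h.$$

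**Theorem 5.2 (Upper bound).** *Under Assumption 2.1, with probability at least $1-\delta$, `SF-OPT` satisfies*
$$\mathrm{Reg}(K)\le C\kappa^{H-1}H\Big(K\sqrt d\;\bar\omega(16\beta/K)+Hd+H\log(2/\delta)\Big)$$
*for an absolute constant $C$.*

For the mean, $\kappa=1$. For nested CVaR, an exponential dependence on the horizon is already unavoidable in tabular MDPs (Du et al., 2023).

**Theorem 5.3 (Lower bound).** *We have $\mathfrak R_k(K)\ge\frac K2\,\omega\big(\frac1{8K}\big)$. The hard instances have two actions and $|\mathcal F_h|\le2$.*

These instances contain only one random transition per episode. The bound therefore also applies when the objective is $\psi$ of the total return.

**Corollary 5.4.** *The functional $\psi$ is learnable at order $k$ if and only if $\omega(0+)=0$ for every $B$. For $0<p\le1/2$, we have $\mathfrak R_k(K)=O(K^{1-p})$ if and only if $\omega(u)=O(u^p)$. In particular, $\psi$ is efficient at order $k$ if and only if, for every $B$, some $c>0$ satisfies*
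$$D(a,b)\ge c(a-b)^2\qquad\text{for all }a,b\in[0,B].\tag{5}$$

We finally determine how much is lost for CVaR.

**Theorem 5.5 (CVaR).** *Let $\psi=\mathrm{CVaR}_\alpha$ with $0<\alpha\le1/2$, and let $m=\min\{k,\lceil\log_2(16K)\rceil\}$. Then*
$$\frac{c\,HK}{\sqrt k\,m^{3/2}}\ \le\ \mathfrak R_k(K)\ \le\ \frac{C\,K}{\sqrt k\,m^{3/2}}.$$
*The lower bound holds for all $k,K$, with $c>0$ absolute. The upper bound holds for $K\ge k^{20}$, with $C$ depending only on $\alpha,H,d,L$.*

The rate has two regimes.

1. As $K\to\infty$, the regret per episode settles at order $k^{-2}$. In comparison, every Bellman unbiased surrogate of order $k$ has worst-case bias $\Omega(1/k)$ (Appendix B).
2. If $K$ is polynomial in $1/\epsilon$, then regret $\epsilon$ per episode requires $k=\Omega(\epsilon^{-2}/\log^3(1/\epsilon))$. Up to logarithms, that many samples would suffice to estimate CVaR separately at each visited pair.

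## 6. Conclusions

For strict functionals, any algorithm with $O(\sqrt K)$ regret implies an unbiased estimating equation near the true value. For scale-equivariant ones, such an equation characterizes efficiency. For distortions, the condition collapses to Bellman unbiasedness itself.

Our bounds match in $K$, and for CVaR also in $k$. We do not claim optimal dependence on $H,d,L$, or computational efficiency. The classes are finite and represent one functional. Representing auxiliary statistics can change the answer, as the joint elicitability of CVaR and its quantile suggests (Fissler and Ziegel, 2016). The trade-off between the number of represented statistics and the number of sampled next states remains open.

# Appendix

## A. Pseudocode of `SF-OPT`

**Input:** $\psi$, $k$, the classes $\mathcal F_h$, and a failure probability $\delta$.

For $t=1,\dots,K$:

1. Observe $s_1^t$ and form $\mathcal V^t$ as in Section 4.
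2. Choose $f^t\in\mathcal V^t$ maximizing $\max_{\mathsf a}f_1(s_1^t,\mathsf a)$. If $\mathcal V^t$ is empty, choose arbitrarily.
3. Run the greedy policy $\pi^t$ of $f^t$. At every step, store the pair $x_h^t$, its reward and its $k$ next states.

## B. Examples and Discussion

**One next state.** Let $k=1$. If every level set of $\psi$ is convex, then $\mathcal C_a$ is the level set itself. The Lipschitz property gives $\|M-M'\|_1\ge2|a-b|/(\kappa B)$, and (3) with $T=\mathrm{sign}(M'-M)$ gives (5). Otherwise, some mixture of laws at a level $a$ has a level $b\ne a$, so $D(a,b)=0$. In ordinary online RL, the minimax regret is therefore either $O(\sqrt K)$ or linear.

**Example 1 (Expectiles).** The $\tau$-expectile is the root of $c\mapsto\mathbb E\phi(Y-c)$ for
$$\phi(y)=\frac{\tau y_+-(1-\tau)(-y)_+}{\min(\tau,1-\tau)}.$$
This function has slope at least 1, which gives (1). On Bernoulli$(p)$ laws, the expectile equals $\tau p/(\tau p+(1-\tau)(1-p))$. For $\tau\ne1/2$ this is not a polynomial in $p$, so no unbiased estimator of any order exists.

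**Example 2 (Learnable but not efficient).** Let $v(y)=y+\frac12\sin y$. Let $\psi_v(Y)$ be the root of $c\mapsto\mathbb Ev(Y-c)$, and put $\psi=\min(\mathbb E,\psi_v)$. For every $k\ge2$, the minimax regret is $\Theta(K^{3/4})$.

*Proof.* For $a<b$, the statistic $(Y_1-a)v(Y_2-a)$ has mean zero at level $a$ and mean at least $(b-a)^2/2$ at level $b$. By (3), $\omega(u)=O(u^{1/4})$.

For the converse, let $a=1/2$. The functions $1$, $y-a$ and $v(y-a)$ are linearly independent on $\{0,\frac14,\frac34,1\}$. Near the uniform law on this set, there is therefore an affine family $P_{s,s'}$ with $\mathbb E(Y-a)=s$ and $\mathbb Ev(Y-a)=s'$.

Both $P_{2\epsilon,0}$ and $P_{0,2\epsilon}$ have level $a$, while $P_{\epsilon,\epsilon}$ has level at least $a+2\epsilon/3$. The average of the first two $k$-fold products differs from the third by $O(\epsilon^2)$ at each point. All probabilities stay bounded away from zero, so $\chi=O(\epsilon^4)$. Thus $\omega(u)=\Omega(u^{1/4})$ as $u\to0$. Apply Theorems 5.2 and 5.3. ∎

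**Example 3 (Unbiased surrogates for CVaR).** On the laws $p\delta_0+(1-p)\delta_1$, every $\phi[P]$ is a polynomial in $p$ of degree at most $k$, whereas $\mathrm{CVaR}_\alpha=(1-p/\alpha)_+$. The best uniform approximation of $|x|$ on $[-1,1]$ by such polynomials has error $\Omega(1/k)$ (Bernstein, 1914). Restricting to $p\in[0,2\alpha]$ shows that the worst-case bias is $\Omega(1/k)$.

## C. Proof

The proofs follow the order of the statements. The first two use Theorem 5.3 and Corollary 5.4, whose proofs do not depend on them.

We use the minimax theorem of Sion (1958) in the following form. Let $X$ and $Z$ be convex subsets of topological vector spaces, with $X$ compact. If $\Phi$ is convex and continuous in $x\in X$, and concave and continuous in $z\in Z$, then $\min_X\sup_Z\Phi=\sup_Z\min_X\Phi$.

In both applications, $X$ is the set of all $[-1,1]$-valued functions on a cube, with the product topology. Expectations are continuous on $X$ because our measures have finite support. Sets of measures carry the $\ell_1$ norm.

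### Proof of Theorem 3.3

**Sufficiency.** Let $\phi$ satisfy (1) for $|\psi(P)|\le\theta$, and let $0<b-a\le\theta$. The statistic $\phi(Y_1-a,\dots,Y_k-a)$ has mean zero on $\mathcal C_a$ and mean at least $b-a$ on $\mathcal C_b$. By (3),
$$D(a,b)\ge\frac{(b-a)^2}{2\|\phi\|_\infty^2}.$$
If (1) holds globally, this proves (5). In the local case, learnability gives $u_0>0$ with $\omega(u_0)\le\theta$. Then $D(a,b)>u_0$ whenever $|a-b|>\theta$, and (5) follows again.

**Necessity.** Fix an integer $B\ge1$ and let $I=[-B-1,B+1]$. In the rest of this proof, $\mathcal C_a$ and $\kappa$ refer to laws on $I$. Efficiency at horizon $2B+3$ and translation give (5) on $I$, with some $c>0$. Constants below do not depend on $\epsilon$ or on the measures chosen.

*Step 1: separation in $\ell_1$.* Let $0<\epsilon\le1/2$, $M\in\mathcal C_0$ and $M'\in\mathcal C_\epsilon$. Put $\Delta=\|M-M'\|_1$, which is positive by (5). We claim that $\Delta\ge c'\epsilon$ for a constant $c'>0$.

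Let $\lambda=1/(4\kappa|I|)$. For $y\in I^k$ with empirical distribution $\hat P_y$, define
$$P_{y,p}=\lambda\hat P_y+(1-\lambda)\big(p\delta_1+(1-p)\delta_{-1}\big).$$
The Lipschitz property gives $\psi(P_{y,\lambda})\le-\frac12$ and $\psi(P_{y,1-\lambda})\ge\frac12$. By strictness, the level increases in $p$ at rate at least $1/\kappa$. Hence there are $p(y),p'(y)\in[\lambda,1-\lambda]$ giving levels $0$ and $\epsilon$, with $|p(y)-p'(y)|\le\kappa\epsilon$. The ratio of the two laws is within $\kappa\epsilon/\lambda$ of 1.

Define
$$N=\sum_y\frac{|M(y)-M'(y)|}{\Delta}\,P_{y,p(y)}^{\otimes k}\in\mathcal C_0,$$
and define $N'\in\mathcal C_\epsilon$ in the same way with $p'(y)$. For a constant $C_1$, we have pointwise
$$|N-N'|\le C_1\epsilon N,\qquad N\ge(\lambda/k)^k\,|M-M'|/\Delta.$$
For $w\in(0,1]$, apply (5) to $(1-w)M+wN$ and $(1-w)M'+wN'$. This gives
$$c\epsilon^2\le\sum_{y:N(y)>0}\frac{2(M-M')^2+2w^2(N-N')^2}{wN}\le\frac{2(k/\lambda)^k\Delta^2}{w}+2wC_1^2\epsilon^2.$$
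Taking $w=\min\{1,c/(4C_1^2)\}$ proves the claim.

*Step 2: a limiting test.* By Step 1 and the minimax theorem, some function with values in $[-1,1]$ separates the means over $\mathcal C_0$ and $\mathcal C_\epsilon$ by at least $c'\epsilon$. Subtracting a constant gives $\phi_\epsilon:I^k\to[-2,2]$ with
$$\phi_\epsilon[P]\le0\ \text{ at level }0,\qquad\phi_\epsilon[P]\ge c'\epsilon\ \text{ at level }\epsilon.$$
By Tychonoff's theorem, $\phi_\epsilon$ converges pointwise to some $\phi$ along a subnet with $\epsilon\to0$.

*Step 3: the limit is an estimating equation.* Let $P\in\mathscr P([-B,B])$ have $\psi(P)\le0$, and put $P_s=(1-s)P+s\delta_{B+1}$. The level of $P_s$ increases at a rate between $1/\kappa$ and $\kappa|I|$. It reaches $0$ at a point $s_0$ and $\epsilon$ at a point $s_\epsilon$, where
$$\frac{|\psi(P)|}{\kappa|I|}\le s_0\le\kappa|\psi(P)|,\qquad0<s_\epsilon-s_0\le\kappa\epsilon.$$

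The polynomial $q_\epsilon(s)=\phi_\epsilon[P_s]$ satisfies $|q_\epsilon'|\le4k$ and $|q_\epsilon''|\le8k^2$ on $[0,1]$. Since $q_\epsilon(s_0)\le0$ and $q_\epsilon(s_\epsilon)\ge c'\epsilon$, the mean value theorem gives
$$|q_\epsilon(s_0)|\le4k\kappa\epsilon,\qquad q_\epsilon'(s_0)\ge c'/\kappa-8k^2\kappa\epsilon.$$
The coefficients of $q_\epsilon$ involve only finitely many values of $\phi_\epsilon$. Passing to the limit, $q(s)=\phi[P_s]$ satisfies $q(s_0)=0$ and $q'(s_0)\ge c'/\kappa$.

Set $\theta=\min\{1,c'/(8k^2\kappa^2)\}$. If $|\psi(P)|\le\theta$, Taylor's theorem gives
$$\phi[P]=q(0)\le-\frac{c's_0}{\kappa}+4k^2s_0^2\le-\frac{c's_0}{2\kappa}\le\frac{c'}{2\kappa^2|I|}\,\psi(P).$$

If instead $0<\psi(P)\le\theta$, mix with $\delta_{-B-1}$ and take $\epsilon<\psi(P)$. Now $0<s_0-s_\epsilon\le\kappa\epsilon$. The same argument gives $q(s_0)=0$ and $q'(s_0)\le-c'/\kappa$, and hence $\phi[P]\ge c'\psi(P)/(2\kappa^2|I|)$. A positive multiple of $\phi$ therefore satisfies (1) locally. This proves part 2.

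*Step 4: scaling.* Suppose that $\psi$ is scale-equivariant. Take $\phi$ and $\theta\le1$ from part 2 for the interval $[-1,1]$. Every law on $[-\theta,\theta]$ has $|\psi|\le\theta$. Hence $y\mapsto(B/\theta)\phi(\theta y/B)$ satisfies (1) on all of $\mathscr P([-B,B])$. This proves part 1. ∎

### Proof of Theorem 3.4

If $g(u)=\sum_{i=1}^kc_iu^i$, then $\sum_ic_i=1$ and $\psi_g(P)=\sum_ic_i\,\mathbb E\min(Y_1,\dots,Y_i)$. Thus 4 implies 3. An unbiased estimator satisfies (1), so 3 implies 2. Clearly 2 implies 1.

It remains to prove 4 under the hypothesis that the sets $\mathcal C_a$, $a\in[0,1]$, are pairwise disjoint for $B=1$. If they are not disjoint, Theorem 5.3 gives linear regret at $H=2$.

Let $x_0\in(0,1)$ be a point at which $\sigma=g'(x_0)$ exists and is positive. Let $J$ be either $(0,x_0)$ or $(x_0,1)$. For $n\ge1$, put
$$U_n=\{u\in J^n:u_1>\dots>u_n\},\qquad G(u)=\sum_{i=1}^ng(u_i).$$

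*Step 1: for each $n$, a nonzero polynomial $q_n(z,u)$ of total degree at most $k$ satisfies $q_n(G(u),u)=0$ on $U_n$.*

Suppose not. Let $\mathbf m(z,u)$ be the vector of all monomials of degree at most $k$. Then there are $u^1,\dots,u^R\in U_n$ such that the vectors $\mathbf m(G(u^j),u^j)$ form a basis.

By continuity, some $c>0$ has the following property. If $z^j$ and $\tilde z^j$ are within $2c$ of $G(u^j)$ for every $j$, then
$$\frac1R\sum_j\mathbf m(z^j,u^j)=\sum_jw_j\,\mathbf m(\tilde z^j,u^j)\tag{6}$$
with all $w_j>0$. The constant monomial shows that $\sum_jw_j=1$.

For small $\eta>0$, define a law $P_{z,u}$ on $[0,1]$ through its survival function. This function equals $x_0-2\eta z/\sigma$ on an interval of length $1/2$, and equals each $u_i$ on an interval of length $\eta$. The intervals start at 0 and are arranged by decreasing value, and the function is zero afterwards.

For bounded $z$ and the finitely many $u^j$, the arrangement is the same once $\eta$ is small. So the support is fixed and $P_{z,u}$ is affine in $(z,u)$. Moreover,
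$$\psi_g(P_{z,u})=\tfrac12g(x_0-2\eta z/\sigma)+\eta G(u)=\tfrac12g(x_0)+\eta\big(G(u)-z+o(1)\big)$$
as $\eta\to0$, uniformly over bounded $z$.

For small $\eta$, the intermediate value theorem gives $z^j$ within $c$ of $G(u^j)$ with level exactly $a=\frac12g(x_0)$. It also gives $\tilde z^j$ within $c$ of $G(u^j)-c$ with level exactly $a+\eta c$. Every entry of $P_{z,u}^{\otimes k}$ is a polynomial of degree at most $k$. Hence (6) yields a common point of $\mathcal C_a$ and $\mathcal C_{a+\eta c}$, a contradiction.

*Step 2: $g$ is piecewise polynomial on $J$.* The polynomial $q_1$ must involve $z$. Consider its squarefree part, and remove from $J$ the finitely many zeros of its leading coefficient and discriminant in $z$. By continuity and the implicit function theorem, $g$ is an analytic branch of an algebraic function on each remaining interval $J_0$. By the identity theorem, $q_k(G(u),u)=0$ on all of $J_0^k$.

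Suppose this branch is not rational. Continuation around some loop then gives a different branch $\tilde g$ on a small disc. Continuing the variables one at a time shows that $q_k(G_i(u),u)=0$ for
$$G_i(u)=\sum_{l\le i}\tilde g(u_l)+\sum_{l>i}g(u_l),\qquad i=0,\dots,k.\tag{7}$$
These $k+1$ analytic functions are distinct, as their restrictions to the diagonal show. But analytic functions on a polydisc form an integral domain, and $q_k$ is a nonzero polynomial of degree at most $k$ in $z$. This is a contradiction.

Hence $g=p_1/p_2$ on $J_0$, in lowest terms. The denominator of $G$ in lowest terms is $\prod_{l=1}^kp_2(u_l)$. Call its numerator $p_3(u)$. By Gauss's lemma, $z\prod_lp_2(u_l)-p_3(u)$ divides $q_k$. If $p_2$ were nonconstant, this divisor would have degree at least $k+1$. So $g$ is a polynomial on $J_0$. Its degree is at most $k$, because $z-g(u)$ divides $q_1$.

*Step 3: the pieces agree.* Suppose adjacent pieces carry different polynomials, $\tilde g$ on the right and $g$ on the left. For each $i$, consider the points of $U_k$ whose first $i$ coordinates lie in the right piece and whose other coordinates lie in the left piece. They form a nonempty open set. Hence all $k+1$ polynomials in (7) are roots of $q_k$, which is again impossible.

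So $g$ is a single polynomial on $J$. Since $g$ is Lipschitz and $\int_0^1g'=1$, there are two points $x_0<x_0'$ with positive derivative. The intervals $(0,x_0')$ and $(x_0,1)$ overlap and cover $(0,1)$. This proves 4. ∎

### Proof of Lemma 4.1

Put $\ell_{a,a}=0$. For $a<b$, consider
$$\Phi(\ell;M,M')=\log\mathbb E_Me^{\ell}+\log\mathbb E_{M'}e^{-\ell},$$
where $|\ell|\le1$ and $(M,M')\in\mathcal C_a\times\mathcal C_b$. This function is convex in $\ell$ and concave in $(M,M')$.

For a given pair, take $\ell=(M'-M)/(2(M+M'))$, and $\ell=0$ off the supports. The inequalities $e^x\le1+x+x^2$ for $|x|\le1$ and $\log(1+x)\le x$ give
$$\Phi\le\sum_y(M-M')\ell+\sum_y(M+M')\ell^2=-\chi(M,M')/4.$$
By the minimax theorem, a single $\ell$ satisfies
$$\sup_{\mathcal C_a}\log\mathbb E e^{\ell}+\sup_{\mathcal C_b}\log\mathbb E e^{-\ell}\le-D(a,b)/4.$$
Add a constant to $\ell$ so that the two terms are equal. Set $\ell_{a,b}=\ell$ and $\ell_{b,a}=-\ell$. ∎

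### Proof of Lemma 5.1

Extend $\ell$ and $D$ by zero when a level lies outside $[0,B]$. Fix $h$, $f\in\mathcal F_{h+1}$ and $g\in\mathcal F_h$. The function $g^*=\mathcal T_hf$ belongs to $\mathcal F_h$ and is always admissible.

Given the history up to the choice of $x_\tau$, the $k$ sampled values of $\max_{\mathsf a}f$ are independent draws from a law of level $g^*_\tau$. By Lemma 4.1,
$$\exp\Big(\Lambda_h^t(g^*,g;f)+\tfrac18\sum_{\tau<t}D(g^*_\tau,g_\tau)\Big)$$
is a nonnegative supermartingale in $t$, starting at 1. Apply Ville's inequality and a union bound over at most $He^{2L}$ choices. With probability at least $1-\delta/2$,
$$\Lambda_h^t(g^*,g;f)+\tfrac18\sum_{\tau<t}D(g^*_\tau,g_\tau)\le\beta\qquad\text{for all }t,h,f,g.\tag{8}$$

Completeness gives $Q^\star_h\in\mathcal F_h$. Taking $f=Q^\star_{h+1}$ in (8) shows that $Q^\star\in\mathcal V^t$.

Now take any member of $\mathcal V^t$, and use (8) with $f=f_{h+1}$ and $g=f_h$. By antisymmetry, $\Lambda_h^t(g^*,g;f)=-\Lambda_h^t(g,g^*;f)\ge-\beta$. Therefore $\sum_{\tau<t}D(g^*_\tau,g_\tau)\le16\beta$.

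Finally, $(g_\tau-g^*_\tau)^2\le\bar\omega(D(g^*_\tau,g_\tau))^2$. Pad the list of $D$-values with zeros to length $K$, and apply Jensen's inequality to the nonnegative, nondecreasing, concave function $\bar\omega^2$. ∎

### Proof of Theorem 5.2

We use the following eluder bound (Russo and Van Roy, 2013; in this form, Jin et al., 2021). Let each $e^t$ be a difference of two members of a $[0,H]$-valued class with $\dim_E(\cdot,1/K)\le d$. If $\sum_{\tau<t}e^t(x^\tau)^2\le E$ for every $t\le K$, then
$$\sum_{t\le K}|e^t(x^t)|=O\big(\sqrt{dEK}+Hd\big).$$

Work on the event of Lemma 5.1, and put $e_h^t=f_h^t-\mathcal T_hf_{h+1}^t$. Let $\Gamma_h(s)=|\max_{\mathsf a}f_h^t(s,\mathsf a)-V_h^{\pi^t}(s)|$. The Lipschitz property gives
$$\Gamma_h(s)\le|e_h^t(s,\pi_h^t(s))|+\kappa\,\mathbb E\,\Gamma_{h+1}(S').$$
By optimism, the regret of episode $t$ is at most $\Gamma_1(s_1^t)$. Unrolling the recursion yields
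$$\mathrm{Reg}(K)\le\kappa^{H-1}\sum_t\mathbb E_tX_t,\qquad X_t=\sum_h|e_h^t(x_h^t)|\in[0,H^2],$$
where $\mathbb E_t$ conditions on the start of episode $t$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(H^{-2}\sum_t(\frac12\mathbb E_tX_t-X_t)\big)$ is a supermartingale. With probability at least $1-\delta/2$,
$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2H^2\log(2/\delta).$$
Apply the eluder bound at each step $h$, with $E=K\bar\omega(16\beta/K)^2$. ∎

### Proof of Theorem 5.3

Take $a<b$ with $D(a,b)\le1/(8K)$. If there is no such pair, the claim is trivial. Choose finite mixtures
$$M=\sum_P\Pi(P)P^{\otimes k}\in\mathcal C_a,\qquad M'=\sum_P\Pi'(P)P^{\otimes k}\in\mathcal C_b$$
with $\chi(M,M')\le1/(4K)$.

The MDP has two actions and $K$ initial states, each used once. It also has one absorbing state for every support point $y$ of the laws involved. Step 1 pays nothing. State $y$ pays $y/B$ at each of the remaining $B$ steps. At steps $h\ge2$, the initial states are absorbing and pay nothing.

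In world 1, independently for each initial state, draw the transition law of action 1 from $\Pi'$ and that of action 2 from $\Pi$. In world 2, exchange the actions.

Whatever the draws, $Q_1^\star$ equals $(b,a)$ at the initial states in world 1 and $(a,b)$ in world 2. All other values are common to both worlds. So the two optimal value functions form complete classes with $|\mathcal F_h|\le2$. Their absolute difference takes only the values $0$ and $b-a$, so the eluder dimension is at most 1.

Average over the draws. Whichever action is chosen, the observation in an episode has law $M$ in one world and $M'$ in the other. By (2), the Hellinger affinity of the two full histories is at least $(1-\frac1{8K})^K\ge7/8$. Their total variation distance is therefore at most $\sqrt{1-49/64}<1/2$.

In one of the worlds, the agent thus takes the inferior action in at least $K/2$ episodes with probability greater than $1/4$. The same holds for some fixed draw of the transition laws. Hence $\mathfrak R_k(K)\ge K(b-a)/2$. Take the supremum over $a,b$. ∎

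### Proof of Corollary 5.4

Necessity follows from Theorem 5.3 and the monotonicity of $\omega$. For sufficiency, use Theorem 5.2 with $\delta=0.1$. If $\omega(0+)=0$, then (4) gives $\bar\omega(0+)=0$. If $\omega(u)\le Cu^p$ with $p\le1/2$, then $\bar\omega(u)\le Cu^p$, because $u^{2p}$ is concave. Finally, (5) is a restatement of $\omega(u)=O(\sqrt u)$. ∎

### Proof of Theorem 5.5

By scaling, the modulus for the range $[0,B]$ is $B$ times the modulus for $[0,1]$. We work on $[0,1]$. If $P$ has distribution function $F$, then
$$\mathrm{CVaR}_\alpha(P)=\max_{t\in[0,1]}\varphi_P(t),\qquad\varphi_P(t)=t-\frac{\mathbb E(t-Y)_+}{\alpha}=\int_0^t\Big(1-\frac{F}{\alpha}\Big).$$
The function $\varphi_P$ is concave.

**Lower bound.** Put $n=m+1$ and $\gamma=\frac14\sqrt{m/k}$. For $s\in[0,\frac12]$, let $\varphi_s$ be the piecewise linear function with $\varphi_s(0)=0$ and
$$\varphi_s\Big(\frac12+\frac i{2n}\Big)=\frac38-\frac\gamma4\Big(\frac i{2n}-s\Big)^2,\qquad i=0,\dots,n.$$
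Its successive slopes are
$$\sigma_0=\frac34-\frac{\gamma s^2}2,\qquad\sigma_i=\frac\gamma2\Big(s-\frac{2i-1}{4n}\Big)\quad(1\le i\le n).$$
Thus $\varphi_s=\varphi_{P_s}$, where $P_s$ has the following masses:

- $\alpha(1-\sigma_0)\ge\alpha/4$ at $0$;
- $\alpha(\sigma_0-\sigma_1)\ge3\alpha/8$ at $\frac12$;
- $\alpha\gamma/(4n)$ at each grid point in $(\frac12,1)$;
- $1-\alpha(1-\sigma_n)\ge3/8$ at $1$.

The three masses that depend on $s$ differ from their values at $s=0$ by at most $\alpha\gamma/8$, $3\alpha\gamma/8$ and $\alpha\gamma/4$, respectively. Therefore $v_s=P_s/P_0-1$ satisfies $|v_s|\le\gamma$. It has mean zero under $P_0$ and has degree at most 2 in $s$.

Let $s_i=i/(4n)$ for $0\le i\le2m+1$. The CVaR of $P_{s_i}$ is $3/8$ for even $i$ and $3/8-\gamma/(64n^2)$ for odd $i$. Let $M$ and $M'$ be the mixtures of $P_{s_i}^{\otimes k}$ over even and odd $i$, with weights $w_i=4^{-m}\binom{2m+1}{i}$. Then
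$$\frac{M-M'}{P_0^{\otimes k}}(y)=\sum_{S\subseteq[k]}\ \sum_i(-1)^iw_i\prod_{l\in S}v_{s_i}(y_l).$$

The terms indexed by $S$ are orthogonal in $L^2(P_0^{\otimes k})$, and each is bounded by $2\gamma^{|S|}$. For $|S|\le m$, the term is a finite difference of order $2m+1$ of a polynomial of degree at most $2m$, so it vanishes.

If $m=k$, this gives $M=M'$. Otherwise $2^m\ge16K$, and
$$\|M-M'\|_1^2\le4\sum_{i>m}\binom ki\gamma^{2i}\le4\sum_{i>m}\Big(\frac{ek\gamma^2}{i}\Big)^i\le4\sum_{i>m}4^{-i}\le4^{1-m}.$$
In both cases, (2) gives $\chi(M,M')\le1/(8K)$. The levels differ by $\gamma/(64n^2)\ge k^{-1/2}m^{-3/2}/1024$. Theorem 5.3 gives the lower bound.

**Upper bound.** Let $j\ge1$ be an integer with $8j\le k$. Put $n=\lfloor k/2\rfloor$, $\gamma=14\sqrt{j/n}$ and $C_0=32\cdot6^8$. We prove that
$$b-a\ge\frac{52\gamma}{\alpha j^2}\quad\Longrightarrow\quad D(a,b)\ge k^{-8}C_0^{-j}.\tag{9}$$

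*Distant levels.* The empirical CVaR has bias at most $\alpha^{-1}\mathbb E\int_0^1|\hat F-F|\le1/(2\alpha\sqrt k)$. If $b-a\ge2/(\alpha\sqrt k)$, then (3) gives $D(a,b)\ge1/(2k)$. We may therefore assume that $\alpha(b-a)\le\gamma$.

*A one-sided polynomial.* With $T_j$ the Chebyshev polynomial, define
$$w(z)=\frac{T_j(1+2z)-1}{2j^2z},\qquad W(z)=z\,w(z)^4.$$
The degree of $W$ is at most $4j\le n$. The coefficients of $T_j(1+2z)$ are nonnegative and sum to $T_j(3)\le6^j$. So the coefficients of $W$ are nonnegative and sum to at most $6^{4j}$.

For $z\ge0$ we have $w(z)\ge1$, and hence $W(z)\ge z$. For $z\le0$ we have $W(z)\le0$. On $[-1,0]$, the bounds $|T_j|\le1$ and $|T_j'|\le j^2$ give $|w(z)|\le\min\{1,1/(j^2|z|)\}$. Therefore
$$|W(z)|\le j^{-2}\min\{1,(j^2|z|)^{-3}\}\qquad(-1\le z\le0).\tag{10}$$

*The test.* Let $\xi_t(y)=\alpha(t-a)-(t-y)_+\in[-1,1]$, and put
$$z(t)=\mathbb E\xi_t(Y)/\gamma=\alpha(\varphi_P(t)-a)/\gamma.$$
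At level $a$, we have $z\le0$. At level $b$, the function $z$ is concave and $1/\gamma$-Lipschitz, with maximum $z^*\in[52j^{-2},1]$.

Let $E_t$ be the event that the average of $\xi_t$ over the first $n$ samples is at least $-\gamma/2$. Using the next $n$ samples, let $U_i$ be the average of $\prod_{l\in S}\xi_t(Y_l)$ over subsets $S$ of size $i$. Replacing each $z^i$ in $W$ by $U_i/\gamma^i$ gives an unbiased estimator $\hat W_t$ of $W(z(t))$. Define
$$T=\int_0^1\mathbf 1_{E_t}\hat W_t\,dt,\qquad\text{so that}\qquad\mathbb ET=\int_0^1\Pr[E_t]\,W(z(t))\,dt.$$

*Its mean.* At level $a$, we have $\mathbb ET\le0$.

By Hoeffding's inequality, $\Pr[E_t]\ge1/2$ when $z(t)\ge0$, and $\Pr[E_t]\le e^{-24jz(t)^2}$ when $z(t)\le-1$. For $z\le-1$,
$$e^{-24jz^2}|W(z)|\le e^{-24jz^2}(6|z|)^{4j}\le j^{-8}|z|^{-3}.$$
So the right side of (10) bounds $\Pr[E_t]\,|W(z(t))|$ whenever $z(t)\le0$.

At level $b$, let $\lambda$ be the length of $\{t:z(t)\ge z^*/2\}$. For $y\ge0$, contract the set $\{z\ge-y\}$ toward a maximizer by the factor $z^*/(2(z^*+y))$. By concavity, the image lies in $\{z\ge z^*/2\}$. Hence
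$$|\{t:z(t)\ge-y\}|\le2\lambda(1+y/z^*).$$
Split the negative values of $z$ into $j^2|z|\le1$ and the ranges $2^i<j^2|z|\le2^{i+1}$. The negative part of $\mathbb ET$ is at most
$$\frac{2\lambda}{j^2}\Big(2+\sum_{i\ge0}8^{-i}(1+2^{i+1})\Big)\le\frac{12\lambda}{j^2}.$$
The positive part is at least $\lambda z^*/4\ge13\lambda/j^2$. The Lipschitz bound gives $\lambda\ge\min\{1,\gamma z^*/2\}\ge k^{-2}$. Thus $\mathbb ET\ge k^{-4}$ at level $b$.

*Its second moment.* Two independent uniform $i$-subsets of $[n]$ share exactly $l$ elements with probability at most $\binom il(i/n)^l$. Since $\mathbb E\xi_t^2\le1$,
$$\mathbb EU_i^2\le\sum_l\binom il(i/n)^l(\mathbb E\xi_t)^{2(i-l)}=\big((\mathbb E\xi_t)^2+i/n\big)^i.$$
As $i\le4j\le n\gamma^2$, the triangle inequality in $L^2$ gives $\mathbb E\hat W_t^2\le6^{8j}(1+z(t)^2)^{4j}$.

When $|z(t)|\le1$, this is at most $(16\cdot6^8)^j$. When $z(t)\le-1$, its product with $\Pr[E_t]$ is at most $6^{8j}$. Therefore $\mathbb ET^2\le(16\cdot6^8)^j$ at both levels. The bounds on the mean and the second moment pass to mixtures, and (3) proves (9).

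*Conclusion.* Let $K\ge k^{20}$. Take the largest $j$ with $8j\le k$ and $C_0^j<K^{1/10}$. If no positive $j$ qualifies, then $k$ is bounded by an absolute constant, and the trivial bound $HK$ suffices.

Otherwise, $j$ is at least a constant multiple of $m$, and $k^{-8}C_0^{-j}>K^{-1/2}$. By (9), for the range $[0,B]$,
$$\omega(K^{-1/2})=O\Big(\frac{B}{\alpha\sqrt k\,m^{3/2}}\Big).$$
By (4),
$$\bar\omega(16\beta/K)\le\omega(K^{-1/2})+4B\sqrt\beta\,K^{-1/4}.$$
Since $K^{-1/4}\le k^{-2}\le k^{-1/2}m^{-3/2}$, Theorem 5.2 completes the proof. ∎
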